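\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{problem*}{Problem}

\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\T}{\mathcal{T}}

\title{Last Switch Dependent Bandits with Non-Monotone Payoff Functions:\\ A Polynomial-Time Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{last switch dependent} (LSD) bandits of Laforgue et al., the payoff of an arm depends on how long it has been resting, or on how long it has been played without a break. For planning with at most $k$ plays per round, Foussoul et al.\ obtained a long-run $(1-\eps)(1-\frac{k^k}{e^k k!})$-approximation when the payoffs are monotone. They conjectured that no constant factor is attainable without monotonicity. We give a polynomial-time approximation scheme in which the payoff after a rest may be an \emph{arbitrary} function of the length of the rest. For every $k$ and every horizon $T$, it collects at least $(1-\eps)\opt(T)-3n$ in expectation, where $n$ is the number of arms. The only shape restriction is the satiation condition in the original definition of the model. If that condition is dropped too, we obtain a long-run factor of $2/5-\eps$. The proof combines an entropy regularity argument over time scales with the rounding of fractional hypergraph matchings of small codegree.
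\end{abstract}

\section{Introduction}

The classical stochastic bandit model assumes that pulling an arm leaves it unchanged. In recommendation and advertising this is rarely so: an item wears out when it is shown repeatedly, and its appeal changes while it is withheld. Restless bandits can express such effects, but planning in them is PSPACE-hard \cite{PT99}. This has motivated more structured models, notably \emph{recharging} bandits \cite{KI18,SZZ21,PCS22}, where the payoff of an arm grows with the time since its last play.

\paragraph{Last switch dependent bandits.}
Laforgue, Clerici, Cesa-Bianchi and Gilad-Bachrach \cite{LCCG22} proposed LSD bandits to capture two further effects. One is \emph{satiation}, the decay of the payoff during consecutive plays. The other is \emph{seasonality}: an arm may pay well after a rest of seven rounds and poorly after six or eight. Informally, the planning problem is the following.

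\begin{problem*}[Planning LSD Bandits ($k$-LSD)]
At most $k$ of $n$ arms are played in each round. Arm $i$ pays $p_i(u)$ when it is played after resting for $u$ rounds, and $p_i(-u)$ when it is played right after $u$ consecutive plays. The sequence $p_i(-1),p_i(-2),\dots$ is non-increasing, and the sequence $p_i(1),p_i(2),\dots$ is arbitrary. Given these payoffs, maximize the total collected over an unknown horizon.
\end{problem*}

Foussoul, Goyal, Papadigenopoulos and Zeevi \cite{FGPZ23} studied the case where each $p_i$ is non-decreasing over all states, which rules out seasonality. Their main theorem gives a polynomial-time algorithm with expected payoff at least
\[
(1-\eps)\Big(1-\frac{k^k}{e^k k!}\Big)\opt(T)-O(n+k\tau^{\max}),
\]
where $\tau^{\max}$ is the length of rest after which payoffs stop changing. For $k=1$ the factor is about $0.632$. They conjectured that, without monotonicity, standard complexity assumptions exclude every constant factor.

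\paragraph{Summary of contributions.}
For each fixed $\eps>0$ we give a polynomial-time algorithm for $k$-LSD with expected payoff at least
\[
(1-\eps)\opt(T)-3n
\]
(Theorem~\ref{thm:main}). This removes the monotonicity assumption that \cite{FGPZ23} added to the model, raises the factor to $1-\eps$ for every $k$, and removes $\tau^{\max}$ from the additive term. The parameters $n$, $k$ and $\tau^{\max}$ are all part of the input, and the long-run error is relative, however small the optimal average payoff may be. For payoffs that are arbitrary on the negative states as well, we obtain the factor $2/5-\eps$ (Corollary~\ref{cor:arbitrary}). Hence the conjecture fails in the long-run sense of approximation used in \cite{FGPZ23}. The degree of our polynomial is a very rapidly growing function of $1/\eps$, so the scheme is not a practical replacement for their algorithm. Earlier work, and the sources of the techniques we use, are discussed in Appendix~\ref{apx:related}.

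\subsection{Technical Challenges and Roadmap}

\paragraph{An LP based on chains, jumps and seats.}
With monotone payoffs, skipping a play never harms a later one, and the rounding of \cite{FGPZ23} relies on this. An arm that pays only after a rest of exactly $u$ rounds instead needs exactly spaced plays. In Section~\ref{sec:lp} we cut a near-optimal schedule into \emph{chains}, which are rigid patterns of boundedly many plays, and \emph{jumps}, which are single rests with a very large payoff. We then give an LP that assigns chains to prescribed sets of time slots, called \emph{seats}. It has explicit codegree constraints, so it can be rounded almost without loss by the R\"odl nibble.

\paragraph{Guessing the seats.}
Only boundedly many time differences can occur often within chains. Since they generate an abelian group, time can be partitioned into cells of bounded size that these differences rarely leave. A seat will be the part of a chain inside one cell. In Section~\ref{sec:planning} we show that the seats of a near-optimal schedule can be resampled by a random rule of bounded description, which the algorithm finds by enumeration.

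\paragraph{Keeping long rests intact.}
Resampling the cells independently would destroy long rests, and these may carry much of the payoff. We therefore resample along a hierarchy of cells whose upper levels record which of a few \emph{witness} arms are occupied for a long time. An entropy argument shows that boundedly many witnesses suffice, although the schedule may use unboundedly many time scales.

All proofs are given in the appendices.

\section{Problem Definition and Notation}\label{sec:prelim}

We use the conventions of \cite{FGPZ23}. There are $n$ arms, and in each round any set of at most $k\le n$ arms may be played. An arm $i$ played in state $\tau\in\mathbb{Z}\setminus\{0\}$ has mean payoff $p_i(\tau)\in[0,1]$. The largest total mean payoff achievable in $T$ rounds is $\opt(T)$.

\paragraph{Payoff functions.}
The functions $p_i$ are given as explicit tables of rationals on the states between $\tau^{\min}<0$ and $\tau^{\max}>0$, and they are constant beyond each endpoint. Outside Section~\ref{sec:arbitrary} we assume \emph{satiation}, that is, $p_i(-1)\ge p_i(-2)\ge\cdots$, as in \cite{LCCG22}. Nothing else is assumed.

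\paragraph{State transitions.}
Every arm starts in state $1$. A play sends a positive state to $-1$ and a negative state $\tau$ to $\tau-1$. A rest sends a negative state to $1$ and a positive state $\tau$ to $\tau+1$. The \emph{predecessor} of a play is the previous play of the same arm.

Let $\rho$ be the supremum of the average payoff per round over all feasible periodic schedules on $\mathbb{Z}$, where an arm that never rests earns $p_i(\tau^{\min})$. We assume $\rho>0$, since otherwise all payoffs vanish.

\begin{lemma}\label{lem:basic}
(a) If some plays of an arm are deleted, then every play that survives together with its predecessor earns at least as much as before.

(b) $p_i(u)\le(u+1)\rho$ and $p_i(-u)\le3\rho$ for all $u\ge1$.

(c) $\opt(T)\le\rho T+2n$. A periodic schedule of average payoff $\rho'$, started at a uniformly random phase, collects at least $\rho'T-n$ in expectation in $T$ rounds.
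\end{lemma}

\paragraph{Technical notation.}
We assume that $1/\eps\ge10$ is an integer, prove a factor $1-O(\eps)$, and rescale at the end. The notation $O(\cdot)$ hides absolute constants only. A \emph{window} is a finite interval of rounds, and a \emph{slot} is a pair in $\mathbb{Z}\times[k]$, so each round has $k$ slots. A random object is \emph{stationary} if its law is invariant under translations of time. We write $\Ent$ and $I$ for entropy and mutual information in bits, and $h_2$ for the binary entropy function. We use the following pigeonhole principle three times.

\begin{lemma}\label{lem:gap}
Let $r,x_0\in\mathbb{N}$ and $\xi>0$, and let $G$ be an integer function with $G(x)>x$ for $x\ge x_0$. There is a bound $x_1$, depending only on these data, with the following property. For any finite collection of objects with nonnegative masses, each carrying at most $r$ numbers, there is an integer $x\in[x_0,x_1]$ such that the objects carrying a number in $(x,G(x)]$ have at most a $\xi$-fraction of the mass.
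\end{lemma}

\section{An LP Based on Chains, Jumps and Seats}\label{sec:lp}

\subsection{Items and Stationary Packings}

Fix positive integers $L,\kappa$ and a threshold $\lambda\ge0$. A state $u\in[\tau^{\max}]$ is \emph{large} for arm $i$ if $p_i(u)>\lambda$. For an arm that has large states, let $\ell_i$ be one plus the least of them, and let $d_i=\lceil\ell_i/\kappa\rceil$. The pair $(\lambda,\kappa)$ is \emph{admissible} if $\sum_i1/d_i\le\eps$, the sum being over these arms.

\begin{definition}[Items]
An \emph{item} $e$ has an arm $i$, a window $W_e$, a set of slots $P_e$ and a value $v(e)$. It is of one of two kinds.
\begin{itemize}
\item In a \emph{chain}, $P_e$ consists of between $1$ and $L$ slots, in distinct rounds of $W_e$ other than its first round. These rounds are the plays of $e$. The value is the total payoff of all these plays except the first, when arm $i$ is played in exactly these rounds.
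\item A \emph{jump} has $P_e=\emptyset$, $|W_e|=u+1+d_i$ and $v(e)=p_i(u)$ for some large state $u$.
\end{itemize}
The \emph{class} of $e$ is $\lfloor\log_2|W_e|\rfloor$.
\end{definition}

A jump holds no slots. Its two plays are inserted at the very end, at a random offset for which the $d_i$ extra rounds leave room.

\begin{definition}[Packing]\label{def:packing}
An \emph{$(L,D)$-packing} is a stationary random set $X$ of items that takes finitely many values, together with translation-invariant weights $0\le w(e)\le v(e)$, such that the following hold. We write $\pi_e=\Pb(e\in X)$ and consider only items with $\pi_e>0$.
\begin{enumerate}
\item[(P1)] The items of $X$ have disjoint slot sets.
\item[(P2)] Each arm has an integer \emph{frame length} $F_i\le Ln$, and $\sum_i1/F_i\le1$. An arm that has chains is either \emph{frequent} ($F_i\le L$) or \emph{ordinary} ($F_i>D^2$). Its chains have windows of length $F_i$, except that an ordinary arm may also have \emph{burst} chains, with windows of length $f_i=\lceil F_i/D\rceil$. Items other than burst chains are \emph{main}. The main items of one arm in $X$ have disjoint windows.
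\item[(P3)] For an ordinary arm $i$, a window $W$ and a round $t$, the chains of $i$ with window $W$ and a play at $t$ satisfy $\sum\pi_e\le2L/(F_i|W|)$.
\item[(P4)] The main items of each arm fall into at most $L$ classes.
\item[(P5)] Every chain has $w(e)\le L^2\rho$. There are $\alpha_i\ge0$ with $\sum_i\alpha_i\le2L^2\rho$ such that every main item of arm $i$ has $w(e)\le\alpha_i|W_e|$.
\end{enumerate}
The \emph{rate} of the packing is $\sum\pi_ew(e)$, summed over the items whose window starts at round $0$.
\end{definition}

\begin{lemma}\label{lem:packing}
Fix $\eps$, $k$ and an integer function $D(L)\ge L$. Every instance has an $(L,D(L))$-packing of rate at least $(1-O(\eps))\rho$, for some $L\ge3$ and some admissible $(\lambda,\kappa)$. Here $L$ and $\kappa$ are bounded in terms of $\eps$, $k$ and the function $D$.
\end{lemma}

\subsection{Definition and Properties of the LP}

Fix a period $H$, and consider only windows inside $[0,H)$. A \emph{seating} is a family of disjoint nonempty sets of slots, called \emph{seats}. Each seat is either \emph{public} or \emph{reserved} for one pair of an arm and a window. A chain is \emph{shared} if its slot set is a union of public seats. It is \emph{private} if its slot set is a seat reserved for its arm and window. All jumps are also called private.

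Let $E(i,W)$ be the set of shared chains with arm $i$ and window $W$, and let $E(Q)$ be the set of shared chains that use the seat $Q$. The following LP has a parameter $\delta>0$, a variable $x_e$ for each shared or private item, and a variable $y_{i,W}$ for each arm and window. We write $x(E)=\sum_{e\in E}x_e$, and $Q\ne Q'$ range over public seats.
\begin{align}
\max_{x,y\ge0}\quad&\sum_ev(e)x_e\tag{LP}\label{lp}\\
\text{s.t.}\quad&x(E(Q))\le1&&\forall Q,\tag{C.1}\label{c1}\\
&x(E(Q)\cap E(Q'))\le\delta&&\forall Q\ne Q',\tag{C.2}\label{c2}\\
&x(E(i,W))\le y_{i,W}&&\forall i,W,\tag{C.3}\label{c3}\\
&x(E(i,W)\cap E(Q))\le\delta\,y_{i,W}&&\forall i,W,Q,\tag{C.4}\label{c4}\\
&\sum_{W\ni t}y_{i,W}+\sum_{\substack{e\text{ private, of arm }i\\t\in W_e}}x_e\le1&&\forall i,t.\tag{C.5}\label{c5}
\end{align}
For fixed $L$ this program has size polynomial in $n$ and $H$.

\begin{lemma}\label{lem:round}
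There is a rational $\delta=\delta(\eps,L)\in(0,1)$ with the following property. Given an admissible $(\lambda,\kappa)$, a seating and a feasible solution of \eqref{lp}, one can sample in polynomial time a feasible $H$-periodic schedule whose expected payoff per period is at least $(1-O(\eps))\sum_ev(e)x_e$.
\end{lemma}

\section{Design and Analysis of the Planning Algorithm}\label{sec:planning}

For large $k$, independent rounding is already enough.

\begin{lemma}\label{lem:largek}
If $k>\eps^{-2}$, one can sample in polynomial time a feasible periodic schedule whose expected average payoff is at least $(1-O(\eps))\rho$.
\end{lemma}

For $k\le\eps^{-2}$, it remains to find a seating for which \eqref{lp} has value close to $\rho H$.

\subsection{Description of the Algorithm and Main Result}

Let $H$ be the least power of two that is at least $(Ln+2\tau^{\max}+2)/\eps$. Every window of a packing then has length at most $\eps H$.

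\paragraph{Cells.}
A \emph{hierarchy} is sampled from the following data: powers of two $1=s_0\le s_1\le\dots\le s_M\le H$, called \emph{scales}, and nonempty sets $V_0,\dots,V_M$ of at most $c$ integers in $[-cH,cH]$, called \emph{stencils}. The \emph{tiles} of level $m$ are the intervals $[xs_m,(x+1)s_m)\subseteq[0,H)$ with $x\in\mathbb{Z}$. For each level, order the integers of $[-2cH,2cH]$ uniformly at random, and color the rounds of tile $x$ with the first element of $x+V_m$.

A \emph{cell} of level $m$ is a maximal set of rounds whose colors agree at each of the levels $m,\dots,M$. It is a union of at most $c$ tiles of level $m$, which may be far apart. It lies in one cell of each higher level, and these are its \emph{ancestors}. Cells of different levels count as distinct even if they are equal as sets.

\paragraph{Labels and rules.}
Fix a set $\mathcal{A}_0$ of at most $L$ arms. A \emph{label} of a cell of level $m\ge1$ consists of one bit for each of its tiles. A label of a cell $K$ of level $0$ is a seating within $K\times[k]$ whose reservations involve only arms in $\mathcal{A}_0$ and windows inside $K$. Labels are recorded relative to the first round of the cell. The number of labels of a cell is bounded by some $A=A(c,k,L)$. Together, the labels of level $0$ form a seating of $[0,H)$.

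Let $1/\theta$ be a positive integer. The \emph{type} of a cell $K$ consists of its level, the shapes of $K$ and of its ancestors (each up to translation), and the integers $\lfloor(\min K-\min K')/(\theta s_{m'})\rfloor$ for its ancestors $K'$, where $m'$ is the level of $K'$. Given the scales and stencils, each shape has at most $2^c$ possibilities. Given the shapes, each integer has at most $c(1/\theta+1)$ possibilities.

A \emph{rule} assigns to each type, and each tuple of labels of the ancestors, a distribution on labels whose probabilities are multiples of $\theta$. The number of rules is bounded in terms of $M,c,k,L,\theta$. To \emph{apply} a rule, label the cells from level $M$ down to level $0$, independently within a level given the levels above.

\paragraph{Algorithm 1 (planning $k$-LSD bandits).}
If $k>\eps^{-2}$, take the schedule of Lemma~\ref{lem:largek} and go to step 4. Otherwise, let $\Lambda=\Lambda(\eps)$ be a sufficiently large constant.
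\begin{enumerate}
\item Enumerate all integers $L,\kappa,M,c,1/\theta\le\Lambda$, all $\lambda$ among $0$ and the table entries such that $(\lambda,\kappa)$ is admissible, and all choices of $\mathcal{A}_0$, scales and stencils. For each choice, sample a hierarchy.
\item For each of these hierarchies and each rule, apply the rule to obtain a seating.
\item For each seating, solve \eqref{lp} and round the solution by Lemma~\ref{lem:round}. Keep the periodic schedule with the largest average payoff.
\item Play the periodic schedule from a uniformly random phase.
\end{enumerate}

\begin{theorem}\label{thm:main}
For every fixed $\eps\in(0,1)$, Algorithm 1, run with a suitably rescaled accuracy, takes time polynomial in the size of the instance. For every instance of $k$-LSD and every horizon $T$, which the algorithm need not know, its expected total payoff is at least
\[
(1-\eps)\opt(T)-3n.
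\]
\end{theorem}

\subsection{Analysis of the Approximation Guarantee}\label{sec:analysis}

\paragraph{Stencils and witnesses.}
The first lemma provides cells that respect a given set of differences. The second says that a few of the bits in an ordered family predict the others about as well as any bounded amount of information does. This remains true when each bit may be predicted only from bits that are at least as high in the order.

\begin{lemma}\label{lem:stencil}
For all $r$ and $\xi>0$ there is $c=c(r,\xi)$ with the following property. For every set $U$ of at most $r$ integers in $[-H,H]$ with $1\in U$, there is a stencil $V$ of size at most $c$ such that $|V\triangle(V+h)|\le\xi|V|$ for all $h\in U$.
\end{lemma}

\begin{lemma}\label{lem:witness}
For all $\eta>0$ and $\Phi:\mathbb{N}\to\mathbb{N}$ there is $b_{\max}$ with the following property. Let $(Z_\iota)$ be a finite, totally ordered family of bits on a finite probability space, and let $\nu_\iota\ge0$ satisfy $\sum_\iota\nu_\iota\le1$. Then there are an integer $1\le b\le b_{\max}$ and a set $B$ of at most $b$ indices such that every random variable $\psi$ with at most $\Phi(b)$ values satisfies
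\[
\sum_\iota\nu_\iota\,\Ent\big(Z_\iota\mid(Z_{\iota'})_{\iota'\in B,\,\iota'\ge\iota}\big)\le\sum_\iota\nu_\iota\,\Ent(Z_\iota\mid\psi)+2\eta.
\]
\end{lemma}

\paragraph{Choice of constants.}
The following definitions depend only on $\eps$, $k$ and $L$. Let $\delta$ be as in Lemma~\ref{lem:round}, and let $\eta=\eps^4/L^8$. For $b\ge1$, let $\gamma=\gamma(b)\le1/4$ be a power of two with $b\,h_2(2\gamma)\le\eta$. For integers $b,g\ge1$, put
\begin{gather*}
\xi=\frac{\eps}{(b+1)(L^2+2g)},\qquad c=c(4kLg+1,\xi),\qquad A=A(c,k,L),\qquad\zeta=\frac{\eps}{kL^2(b+1)A},\\
C=\zeta^{-L(b+1)},\qquad g'=\Big\lceil\frac{g\,C^3L^3(b+1)c}{\eps^3\delta\eta}\Big\rceil,\qquad\theta=\frac{\eps}{kL^2(b+1)(4cb+A)}.
\end{gather*}
Let $g_{\max}(b)$ be the bound of Lemma~\ref{lem:gap} for $(b+1)(L^2+1)$ numbers, starting point $\max\{L,1/\gamma\}$, fraction $\eps$, and the function $g\mapsto g'$. Let $\Phi(b)$ be the maximum of $A^{b+1}$ over $g\le g_{\max}(b)$, and let $b_{\max}$ be given by Lemma~\ref{lem:witness}. Finally, let $D=D(L)$ be the maximum of $\lceil4CL/(\eps\delta)\rceil$ over $b\le b_{\max}$ and $g\le g_{\max}(b)$.

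Now apply Lemma~\ref{lem:packing} with this function $D$. This fixes $L,\kappa,\lambda$ and a packing $X$. Let $\mathcal{A}_0$ be the set of frequent arms. By (P2), there are at most $L$ of them.

\paragraph{The hierarchy of a packing.}
For an arm $i$ and a class $j$ of its main items, let $Z_{ij}(t)$ indicate that $t$ lies in the window of a main item of $X$ with arm $i$ and class $j$. These windows are disjoint and have length at least $2^j$, so stationarity gives
\begin{equation}\label{eq:slow}
\Pb\big(Z_{ij}(t)\ne Z_{ij}(t+1)\big)\le2^{1-j}.
\end{equation}
Put $\nu_{ij}=\alpha_i/(2L^3\rho)$. These weights sum to at most $1$, by (P4) and (P5). Order the pairs $(i,j)$ by $j$, breaking ties arbitrarily, and apply Lemma~\ref{lem:witness} to the bits $Z_{ij}(0)$. This fixes $b$ and \emph{witnesses} $(i_1,j_1)<\dots<(i_M,j_M)$ with $M\le b$. Use the scales $s_0=1$ and $s_m=\max\{1,\gamma2^{j_m}\}$.

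Given $g$, call level $m$ \emph{coarse} for class $j$ if $2^j\le gs_m$, and \emph{fine} if $2^j>g's_m$.

\begin{lemma}\label{lem:good}
There are an integer $g$ with $\max\{L,1/\gamma\}\le g\le g_{\max}(b)$, stencils of size at most $c$, and, for each outcome of the hierarchy, a set of \emph{good} items with windows in $[0,H)$, such that $\E\sum_{e\text{ good}}\pi_ew(e)\ge(1-O(\eps))\rho H$ and the following hold.
\begin{enumerate}
\item[(G1)] Every level is coarse or fine for the class of a good item. At each coarse level, its window lies in a single cell.
\item[(G2)] For every round $t$ and every cell $K$ not containing $t$, the good chains with a play at $t$ and a play in $K$ satisfy $\sum\pi_e\le c/g'$.
\end{enumerate}
\end{lemma}

From here on, fix an outcome of the hierarchy. The packing $X$ gives each cell $K$ a random label $Y_K$. At level $m\ge1$, this label lists the values of $Z_{i_mj_m}$ at the first rounds of the tiles of $K$. At level $0$, its seats are the nonempty sets $P_e\cap(K\times[k])$ with $e\in X$. Such a seat is reserved for the arm and window of $e$ if the arm is frequent and $W_e\subseteq K$. Otherwise it is public.

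Let $Y(t)$ be the tuple of labels of the cells containing $t$, and let $Y^j(t)$ be its restriction to the levels that are coarse for $j$.

\begin{lemma}\label{lem:info}
For every $t\in[0,H)$, we have $\sum_{i,j}\nu_{ij}\,I\big(Z_{ij}(t);Y(t)\mid Y^j(t)\big)\le3\eta$.
\end{lemma}

\paragraph{Resampling the labels.}
Draw new labels $Y'$ from the top level down. Given the higher levels, the cells of a level are labelled independently, and $Y'_K$ is drawn from the conditional law of $Y_K$ given that the ancestors of $K$ have the labels already drawn for them. The next lemma is the core of the analysis.

\begin{lemma}\label{lem:resample}
For the seating defined by $Y'$, the program \eqref{lp} has a feasible solution with
\[
\E\sum_ew(e)x_e\ge(1-O(\eps))\sum_{e\text{ good}}\pi_ew(e)-O(\eps)\rho H.
\]
\end{lemma}

The law of $Y'$ is unknown to the algorithm, but one of the enumerated rules imitates it.

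\begin{lemma}\label{lem:rule}
There is a rule such that the conclusion of Lemma~\ref{lem:resample} also holds for the seating obtained by applying that rule.
\end{lemma}

Theorem~\ref{thm:main} follows by combining these lemmas (see Appendix~\ref{apx:analysis}).

\section{Payoffs without Satiation}\label{sec:arbitrary}

Treating the positive and negative states separately gives a constant factor with no shape restriction at all.

\begin{corollary}\label{cor:arbitrary}
For every fixed $\eps>0$ there is a polynomial-time algorithm that, for arbitrary payoff tables, collects at least $(2/5-\eps)\opt(T)-O(n+k|\tau^{\min}|)$ in expectation.
\end{corollary}

\section*{Conclusion and Further Directions}

Seasonal payoffs do not obstruct near-optimal long-run planning in LSD bandits. Three questions remain open here. (a) Can the exponent of the running time be made independent of $\eps$? (b) Is there an approximation scheme without satiation? Our treatment of jumps does not extend directly, because one inserted play can then ruin a long run of another arm. (c) We have treated planning only, and it would be interesting to find the best regret attainable in polynomial time against $(1-\eps)\opt(T)$ when the payoffs are unknown.

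\begin{thebibliography}{FGPZ23}
\bibitem[AFKS00]{AFKS00} N. Alon, E. Fischer, M. Krivelevich and M. Szegedy. Efficient testing of large graphs. \emph{Combinatorica}, 2000.
\bibitem[Bro97]{Bro97} A. Broder. On the resemblance and containment of documents. \emph{Compression and Complexity of Sequences}, 1997.
\bibitem[CKR01]{CKR01} G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. \emph{SODA}, 2001.
\bibitem[FGPZ23]{FGPZ23} A. Foussoul, V. Goyal, O. Papadigenopoulos and A. Zeevi. Last switch dependent bandits with monotone payoff functions. arXiv:2306.00338, 2023.
\bibitem[GMS10]{GMS10} S. Guha, K. Munagala and P. Shi. Approximation algorithms for restless bandit problems. \emph{Journal of the ACM}, 2010.
\bibitem[Kah96]{Kah96} J. Kahn. A linear programming perspective on the Frankl--R\"odl--Pippenger theorem. \emph{Random Structures \& Algorithms}, 1996.
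\bibitem[KI18]{KI18} R. Kleinberg and N. Immorlica. Recharging bandits. \emph{FOCS}, 2018.
\bibitem[KM26]{KM26} R. Kleinberg and A. Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.
\bibitem[KSY00]{KSY00} C. Kenyon, N. Schabanel and N. Young. Polynomial-time approximation scheme for data broadcast. \emph{STOC}, 2000.
\bibitem[LCCG22]{LCCG22} P. Laforgue, G. Clerici, N. Cesa-Bianchi and R. Gilad-Bachrach. A last switch dependent analysis of satiation and seasonality in bandits. \emph{AISTATS}, 2022.
\bibitem[PCS22]{PCS22} O. Papadigenopoulos, C. Caramanis and S. Shakkottai. Non-stationary bandits under recharging payoffs: improved planning with sublinear regret. \emph{NeurIPS}, 2022.
\bibitem[PG19]{PG19} C. Pike-Burke and S. Gr\"unew\"alder. Recovering bandits. \emph{NeurIPS}, 2019.
\bibitem[PT99]{PT99} C. Papadimitriou and J. Tsitsiklis. The complexity of optimal queuing network control. \emph{Mathematics of Operations Research}, 1999.
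\bibitem[R\"od85]{Rod85} V. R\"odl. On a packing and covering problem. \emph{European Journal of Combinatorics}, 1985.
\bibitem[RT12]{RT12} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem[Spe95]{Spe95} J. Spencer. Asymptotic packing via a branching process. \emph{Random Structures \& Algorithms}, 1995.
\bibitem[SZZ21]{SZZ21} D. Simchi-Levi, Z. Zheng and F. Zhu. Dynamic planning and learning under recovering rewards. \emph{ICML}, 2021.
\bibitem[Tao06]{Tao06} T. Tao. Szemer\'edi's regularity lemma revisited. \emph{Contributions to Discrete Mathematics}, 2006.
\end{thebibliography}

\appendix

\section{Background and Related Work}\label{apx:related}

Kleinberg and Immorlica \cite{KI18} gave an approximation scheme for recharging bandits with concave increasing payoffs. For monotone payoffs without concavity, Simchi-Levi et al.\ \cite{SZZ21} obtained the factor $1-O(1/\sqrt k)$, and Papadigenopoulos et al.\ \cite{PCS22} obtained $1-k^k/(e^kk!)$. The latter was extended to monotone LSD bandits in \cite{FGPZ23}, which is the closest earlier work.

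For non-monotone payoffs, Pike-Burke and Gr\"unew\"alder \cite{PG19} studied learning against a lookahead benchmark. Laforgue et al.\ \cite{LCCG22}, who require exactly one play per round, proved NP-hardness and showed that cyclic schedules are near-optimal up to an additive error. Their algorithm solves an integer program to find the cycle. Ignoring the payoff of the first play in a block, as our chains do, is their idea. In a different restless model with stochastic transitions, dropping monotonicity does make approximation hard \cite{GMS10}.

Separating scales by pigeonhole, and enumerating the behavior of the most frequent tasks, are established tools in periodic scheduling \cite{KSY00,KI18,KM26}. Lemma~\ref{lem:nibble} below is the known fractional form of the R\"odl nibble \cite{Rod85,Kah96}. We prove it by the branching-process method of Spencer \cite{Spe95} to make the algorithm explicit. The coloring of tiles is min-wise hashing \cite{Bro97}, as in the random partitions of \cite{CKR01}. Lemma~\ref{lem:witness} combines the iteration behind strong regularity \cite{AFKS00}, in entropy form \cite{Tao06}, with greedy conditioning in the spirit of \cite{RT12}.

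\section{An LP Based on Chains, Jumps and Seats: Omitted Proofs}

We begin with the two lemmas of Section~\ref{sec:prelim}.

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) If the predecessor is not in the previous round, the state is the number of rounds strictly between the two plays, and it is unchanged. Otherwise the state remains negative and can only move towards $-1$, so satiation applies.

(b) Play arm $i$ once in every $u+1$ rounds, or twice in every three rounds, and use $p_i(-u)\le p_i(-1)$.

(c) Append an idle round to an optimal $T$-round schedule and repeat it. Every play other than the first of its arm keeps its state. Hence $\opt(T)-n\le\rho(T+1)$, and $\rho\le k\le n$. Starting a periodic schedule at some phase deletes the earlier plays. By (a), only the first remaining play of each arm can lose payoff.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Iterating $G$ from $x_0$ gives $\lceil r/\xi\rceil$ disjoint intervals $(x,G(x)]$. Each object has numbers in at most $r$ of them, so one of the intervals works.
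\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Let $S$ be a periodic schedule of average payoff at least $(1-\eps)\rho$, shifted by a uniformly random phase. In each round, assign the played arms to slots in order of their indices. All densities and losses below are expectations per round.

\emph{Step 1: small and large payoffs.}
For an integer $a\ge3$, let $N(a)=(k+1)a/\eps^2$. Let $L_{\max}(a)$ be the bound of Lemma~\ref{lem:gap} for two numbers, starting point $N(a)$, fraction $\eps/(ka)$, and the function $L\mapsto D(L)^2$. Let $\kappa(a)=aL_{\max}(a)/\eps$.

Apply Lemma~\ref{lem:gap} to the plays in one period, where a play of payoff $p$ has mass $p$ and carries the number $p/\rho$. We obtain a bounded $a\ge3$ such that the payoffs in $(a\rho,\kappa(a)^2\rho]$ contribute at most $\eps\rho$ per round. Put $N=N(a)$, $\kappa=\kappa(a)$ and $\lambda=\kappa^2\rho$. Call a payoff \emph{small} if it is at most $a\rho$. By Lemma~\ref{lem:basic}(b), all payoffs at negative states are small.

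Suppose that some distinct arms $i$ are given positive states $u_i$ with $\sum_i1/(u_i+1)\le1/4$. Play each with period $u_i+1$ and an independent uniform phase, and delete all plays that share a round. A play survives together with its predecessor with probability at least $1/2$. Therefore
\begin{equation}\label{eq:sparse}
\sum_i\frac{p_i(u_i)}{u_i+1}\le2\rho.
\end{equation}
Every $\ell_i$ exceeds $\kappa^2$, by Lemma~\ref{lem:basic}(b). If $\sum_i1/\ell_i>2/\kappa^2$, some subfamily would have its sum in $(2/\kappa^2,3/\kappa^2]$, and the states $\ell_i-1$ would contradict \eqref{eq:sparse}. Let $\beta_i$ be the maximum of $p_i(u)/(u+1)$ over the large states of $i$, or $0$ if there are none. Applying \eqref{eq:sparse} again, we conclude that
\begin{equation}\label{eq:beta}
\sum_i1/\ell_i\le2/\kappa^2\qquad\text{and}\qquad\sum_i\beta_i\le2\rho.
\end{equation}
In particular $\sum_i1/d_i\le2/\kappa\le\eps$, so $(\lambda,\kappa)$ is admissible. Also $d_i\le2\ell_i/\kappa\le\eps\ell_i$.

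\emph{Step 2: jumps.}
Consider a play of arm $i$ at round $t$ with payoff above $\lambda$, and let $u$ be the minimum of its state and $\tau^{\max}$. Call $[t-u,t]$ a \emph{hole} of value $p_i(u)$. The holes of an arm are disjoint.

For $m=0,\dots,1/\eps$, let $\ell_{i,m}$ be the least $u+1$ over the large states with $p_i(u)/(u+1)\ge m\eps\beta_i$. For a hole of length $\ell$ and value $v$, put $m=\lfloor v/(\eps\beta_i\ell)\rfloor$, so that $\ell\ge\ell_{i,m}$. If $\ell>\ell_{i,m}/\eps$, replace the hole by $\lfloor\ell/\ell_{i,m}\rfloor$ disjoint holes inside it, each of length $\ell_{i,m}$ and value $p_i(\ell_{i,m}-1)$. Their total value is at least $(1-\eps)\ell\cdot m\eps\beta_i\ge v-2\eps\beta_i\ell$. By \eqref{eq:beta}, these replacements lose at most $4\eps\rho$.

Next, delete every $(1/\eps)$-th hole of each arm, choosing the residue uniformly at random. This loses an $\eps$-fraction of their value. Between two deleted holes, move the $h$-th hole to the right by $(h-1)d_i$ and extend it to the right by $d_i$. No endpoint moves by more than $d_i/\eps\le\ell_i$, and a deleted hole has length at least $\ell_i$. So the resulting intervals are disjoint. They are the windows of the jumps of $X$. Their lengths lie in $\bigcup_m[\ell_{i,m},2\ell_{i,m}/\eps]$, so they fall into at most $(1/\eps+1)(\log_2(1/\eps)+3)<\eps^{-2}$ classes.

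\emph{Step 3: frames.}
Let $\omega_i$ be the density of the plays of arm $i$, and put $F_i=\lceil N/(\omega_i+1/n)\rceil$. Then
\[
F_i\le Nn,\qquad\omega_iF_i\le2N,\qquad\sum_i1/F_i\le(k+1)/N=\eps^2/a.
\]
For each arm, partition time into \emph{frames} of length $F_i$, with an independent uniform phase. Let each play carry two numbers: $F_i$, and the number of plays of its arm in its frame. Lemma~\ref{lem:gap} gives $L\in[N,L_{\max}(a)]$ such that, with $D=D(L)$, the plays carrying a number in $(L,D^2]$ have density at most $\eps/a$. Discard their frames, which loses at most $\eps\rho$ in small payoffs. Every remaining nonempty frame belongs to a frequent or an ordinary arm. It is either \emph{sparse}, with at most $L$ plays, or \emph{dense}, with more than $D^2$ plays. Dense frames belong to ordinary arms.

Discard also every nonempty sparse frame that meets a jump window of its arm. Each jump window lies within an original hole extended to the right by $d_i/\eps$ rounds. The arm rests in a hole until its last round, so at most $3+d_i/(\eps F_i)$ nonempty frames meet one extended hole. The frames discarded here thus have density at most
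\[
\sum_i\frac1{\ell_i}\Big(3+\frac{d_i}{\eps F_i}\Big)\le\frac6{\kappa^2}+\frac2{\eps\kappa}\sum_i\frac1{F_i}\le\frac8\kappa.
\]
Each holds at most $La\rho$ in small payoffs, so the loss is at most $8\eps\rho$.

\emph{Step 4: chains.}
The plays of each remaining sparse frame form one \emph{piece}, whose window is the frame. For each ordinary arm, take a second partition of time into intervals of length $f_i$, with an independent uniform phase. Cut the plays of each dense frame at the boundaries of this partition, and then into as few pieces of at most $L$ successive plays as possible. The window of such a piece is the interval of length $f_i$ containing it.

A dense frame with $x$ plays yields at most $D+2+x/L\le4x/L$ pieces. Hence all pieces together have density at most $\eps^2/a+4k/L\le5\eps^2/a$. Remove any play that lies in the first round of its window. The nonempty pieces are the chains of $X$.

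For a jump let $w=v$. For a chain let $w$ be the part of $v$ that comes from small payoffs, so that $w\le La\rho\le L^2\rho$. By Lemma~\ref{lem:basic}(a), and because negative states have small payoffs, at most two small payoffs of each piece go uncounted. So the rate is at least $(1-O(\eps))\rho$.

The construction is stationary and has finitely many outcomes. Properties (P1) and (P2) hold by construction, and (P4) holds because $L\ge\eps^{-2}$. Property (P5) holds with $\alpha_i=\beta_i+L^2\rho/F_i$. For (P3), at most one of the chains in question belongs to $X$. This requires that $W$ be an interval of the relevant partition and that $S$ play $i$ at $t$. These events are independent, so the probability is at most $\omega_i/|W|\le2L/(F_i|W|)$.
\end{proof}

\begin{lemma}[cf.\ \cite{Kah96,Spe95}]\label{lem:nibble}
For all $r$ and $\eps$ there is $\delta_0>0$ with the following property. Let a hypergraph have edges of size at most $r$, with weights $x_e\ge0$. Suppose the edges containing any one vertex have total weight at most $1$, and those containing any two given vertices have total weight at most $\delta_0$. Then one can sample in polynomial time a matching that contains each edge $e$ with probability at least $(1-\eps)^2x_e$.
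\end{lemma}

\begin{proof}
Add singleton edges so that the weight at every vertex is exactly $1$. Let each edge $e$ arrive at the points of an independent Poisson process on $[0,1-\eps]$ with intensity $x_e(1-s)^{-|e|}\le\Gamma x_e$, where $\Gamma=\eps^{-r}$. Accept an arrival if all its vertices are still unmatched. Only the first arrival of an edge can be accepted, so one draw per edge suffices.\footnote{We treat these draws as exact. Using polynomially many bits changes the law of the output by an exponentially small amount, which is absorbed in the $O(\eps)$ loss of Lemma~\ref{lem:round}.}

Fix $e$ and $s$, and explore the past as follows. Start with the vertices of $e$, each with deadline $s$. To process a vertex, reveal the arrivals that contain it and precede its deadline. Add the other vertices of each such arrival as children, with the arrival time as their deadline. A vertex is matched at its deadline if and only if, for one of these arrivals, all the children are unmatched at their deadline.

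First consider the ideal exploration, which uses a fresh copy of the Poisson processes at every node. Deadlines decrease along branches, so its expected size is at most $r\sum_d(r\Gamma)^d/d!=r\exp(r\Gamma)$. The probability $q_v(s)$ that a node $v$ with deadline $s$ is unmatched satisfies
\[
q_v(s)=\exp\Big(-\int_0^s\sum_{f\ni v}x_f(1-s')^{-|f|}\prod_{u\in f\setminus\{v\}}q_u(s')\,ds'\Big).
\]
The functions $q_v(s)=1-s$ solve this system, and the solution in $[0,1]$ is unique by Gronwall's inequality. Thus all the roots are unmatched with probability $(1-s)^{|e|}$.

Now couple the real exploration with the ideal one, as long as at most $m$ vertices have been seen and none has been repeated. When $v$ is processed, the edges at $v$ that contain no other seen vertex are unexamined, and we give them the same arrivals in both explorations. In either exploration, a new arrival at $v$ contains another seen vertex with probability at most $m\Gamma\delta_0$. Two arrivals at $v$ share an unseen vertex with probability at most $\sum_{u\ne v}(\Gamma\sum_{f\ni u,v}x_f)^2\le r\Gamma^2\delta_0$. So the coupling fails with probability at most
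\[
r\exp(r\Gamma)/m+m(2m\Gamma+r\Gamma^2)\delta_0.
\]
Choose $m$, and then $\delta_0$, to make this at most $\eps^{r+1}$. In the real process, all vertices of $e$ are then unmatched at time $s$ with probability at least $(1-\eps)(1-s)^{|e|}$. Integrating against the intensity of $e$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\emph{Windows.}
For each arm, the constraints \eqref{c5} form an interval matrix, which is totally unimodular. We can therefore sample, in polynomial time and independently for each arm, a family of pairs $(i,W)$ and private items that has disjoint windows and marginals $y_{i,W}$ and $x_e$.

\emph{Shared chains.}
Form a hypergraph whose vertices are the public seats and the sampled pairs. For each sampled pair $(i,W)$, each $e\in E(i,W)$ gives an edge of weight $x_e/y_{i,W}$, consisting of $(i,W)$ and the seats of $e$. By \eqref{c3} and \eqref{c4}, the weight at $(i,W)$ is at most $1$, and its joint weight with any seat is at most $\delta$. A seat lies inside at most one sampled window of an arm, so each arm puts weight at most $\delta$ on it.

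Fix $e\in E(i,W)$, and condition on any sample of arm $i$ that contains $(i,W)$. The other arms put independent weights in $[0,\delta]$ on a seat of $e$, with total mean at most $1$ by \eqref{c1}. For $\delta\le\eps/2$, Chebyshev's inequality shows that the weight at this seat exceeds $1+\eps$ with probability at most $4\delta/\eps^2$. The joint weight of two seats of $e$ has mean at most $2\delta$ by \eqref{c2}, so it exceeds $\sqrt\delta$ with probability at most $2\sqrt\delta$.

Remove every edge that contains such a seat or pair of seats, and divide the weights by $1+\eps$. Choose $\delta$ so that $4L\delta/\eps^2+2L^2\sqrt\delta\le\eps$ and $\sqrt\delta\le\delta_0(L+1,\eps)$. Lemma~\ref{lem:nibble} now selects each shared chain with overall probability at least $(1-O(\eps))x_e$. The selected chains, shared and private, have disjoint slots. The selected items of each arm have disjoint windows.

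\emph{Jumps.}
For a selected jump of arm $i$ with state $u$ whose window starts at $t$, draw $\sigma$ uniformly from $\{0,\dots,d_i-1\}$. Play the arm at $t+\sigma$ and at $t+\sigma+u+1$. Both rounds lie in the window. Repeat all plays with period $H$. Every selected item earns at least its value, since the windows of an arm are disjoint and the window of a chain begins with a rest.

Finally, delete every play that shares its round with a jump play of another arm. The resulting schedule is feasible. By admissibility, a given play is deleted with probability at most $\sum_i2/d_i\le2\eps$. By Lemma~\ref{lem:basic}(a), each payoff is retained with probability at least $1-4\eps$.
\end{proof}

\section{Analysis of the Approximation Guarantee: Omitted Proofs}\label{apx:analysis}

\begin{proof}[Proof of Lemma~\ref{lem:largek}]
Let $H_0=(n(\tau^{\max}+2)+1)/\eps$. Consider schedules on $[0,H_0)$ that leave round $0$ idle, and credit them with all payoffs except the first of each arm. Repeating such a schedule earns at least its credit in each period. Restrict a near-optimal periodic schedule, at a random phase, to the rounds $1,\dots,H_0-1$. By Lemma~\ref{lem:basic}(a,b), its expected credit is at least $(1-\eps)\rho(H_0-1)-n(\tau^{\max}+2)\rho\ge(1-2\eps)\rho H_0$.

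The schedules of one arm are the source--sink paths of an acyclic graph whose nodes record the round, the state, and whether the arm has been played. Solve the LP that sends one unit of flow for each arm, allows at most $k$ plays in total per round, and maximizes the credit. Sample a path for each arm independently. In each round with more than $k$ plays, keep a uniformly random $k$ of them.

Given the path of one arm, the number $R$ of other plays in a round has mean and variance at most $k$. So a play is deleted with probability
\[
\E\frac{(R+1-k)^+}{R+1}\le\frac{1+\sqrt k}{k}\le2\eps.
\]
By Lemma~\ref{lem:basic}(a), each credited payoff is retained with probability at least $1-4\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stencil}]
Let $U_R$ be the set of sums of at most $R$ elements of $U\cup-U$. Then $R\le|U_R|\le(2R+1)^r$ and $U_R\subseteq[-RH,RH]$. Since the growth is polynomial, some $R$ bounded in terms of $r$ and $\xi$ satisfies $|U_{R+1}|\le(1+\xi/2)|U_R|$. Take $V=U_R$. For $h\in U$ we have $|V\triangle(V+h)|=2|(V+h)\setminus V|\le2|U_{R+1}\setminus U_R|\le\xi|V|$.
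\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Let $h(x)$ be the minimum of $\sum_\iota\nu_\iota\Ent(Z_\iota\mid\sigma)$ over random variables $\sigma$ with at most $x$ values. This function is non-increasing and takes values in $[0,1]$. Define
\[
x_0=2,\qquad b_r=\lceil\eta^{-1}\log_2x_r\rceil,\qquad x_{r+1}=x_r2^{b_r}\Phi(b_r).
\]
Some $r\le\lceil1/\eta\rceil$ satisfies $h(x_r)\le h(x_{r+1})+\eta$. Put $b=b_r$, and let $\sigma$ attain $h(x_r)$.

Start with $B=\emptyset$, and write $Z_B=(Z_\iota)_{\iota\in B}$. Scan the indices in decreasing order, and add $\iota$ to $B$ whenever $I(Z_\iota;\sigma\mid Z_B)>\eta$. Each addition lowers $\Ent(\sigma\mid Z_B)$ by more than $\eta$, so $|B|\le b$. For every $\iota$,
\[
\Ent\big(Z_\iota\mid(Z_{\iota'})_{\iota'\in B,\,\iota'\ge\iota}\big)\le\Ent(Z_\iota\mid\sigma)+\eta.
\]
Indeed, the left side is zero if $\iota\in B$, and otherwise the inequality follows from the failed test. The weighted sum of the left sides is therefore at most $h(x_r)+\eta\le h(x_{r+1})+2\eta$. Since $\psi$ has at most $\Phi(b)\le x_{r+1}$ values, $h(x_{r+1})\le\sum_\iota\nu_\iota\Ent(Z_\iota\mid\psi)$.
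\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Let $\mu(\Delta)$ be the sum of $\pi_e$ over the chains with plays at both $0$ and $\Delta$. By (P1), $\sum_\Delta\mu(\Delta)\le kL$. Put
\[
\mu_m(\Delta)=\sum_{|\Delta'-\Delta|<s_m}\mu(\Delta'),
\]
which is non-decreasing in $m$.

Give each item with window in $[0,H)$ the mass $\pi_ew(e)$. By the choice of $H$, the total mass is at least $(1-O(\eps))\rho H$. Let an item of class $j$ carry, for every level $m$, the number $2^j/s_m$ and the numbers $1/\mu_m(t'-t)$ for all pairs $t,t'$ of its plays. Lemma~\ref{lem:gap} gives $g$ in the stated range such that the items carrying a number in $(g,g']$ have at most an $\eps$-fraction of the mass. Discard these items. For the others, each $\mu_m(t'-t)$ is either at least $1/g$ or less than $1/g'$. In the first case, call the pair \emph{heavy} at level $m$.

If a pair is heavy at level $m$, the difference $h$ of its tile indices satisfies $|h|\le H$ and $\sum_{|\Delta'-hs_m|<2s_m}\mu(\Delta')\ge1/g$. Each $\Delta'$ occurs in at most four such sums, so there are at most $4kLg$ such values of $h$. Let $V_m$ be the stencil of Lemma~\ref{lem:stencil} for these values together with $1$. Two tiles whose indices differ by one of them get different colors with probability
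\[
\frac{|V_m\triangle(V_m+h)|}{|V_m\cup(V_m+h)|}\le\xi.
\]

Call a remaining item good if its window has a single color at each coarse level, and each of its pairs has a single color at each level where the pair is heavy. At a coarse level, the window crosses at most $2g$ tile boundaries. So an item fails to be good with probability at most $(b+1)(L^2+2g)\xi=\eps$.

Being coarse and being heavy both persist at higher levels. This gives (G1), and it shows that a pair of a good chain that is heavy at level $m$ lies in a single cell of level $m$. For (G2), let $K$ have level $m$ and consider one of its at most $c$ tiles. If a good chain has plays at $t$ and at a round $t'$ of this tile, then $\mu_m(t'-t)<1/g'$. By stationarity, $\mu_m(t'-t)$ bounds $\sum\pi_e$ over all chains with a play at $t$ and a play in this tile.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
By stationarity, the conclusion of Lemma~\ref{lem:witness} holds for the bits $Z_{ij}(t)$, with the same witnesses. The hierarchy is fixed, so $Y(t)$ is a function of $X$ with at most $A^{b+1}\le\Phi(b)$ values. We may therefore take $\psi=Y(t)$.

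Consider a witness $(i_m,j_m)\ge(i,j)$. Then $s_m\ge\gamma2^j\ge2^j/g$, so level $m$ is coarse for $j$. Thus $Y^j(t)$ includes the value of $Z_{i_mj_m}$ at a round within distance $s_m-1\le\gamma2^{j_m}$ of $t$. By \eqref{eq:slow}, this value differs from $Z_{i_mj_m}(t)$ with probability at most $2\gamma$. Fano's inequality gives
\[
\Ent\big(Z_{ij}(t)\mid Y^j(t)\big)\le\Ent\big(Z_{ij}(t)\mid(Z_{i_mj_m}(t))_{(i_m,j_m)\ge(i,j)}\big)+b\,h_2(2\gamma).
\]
Sum with the weights $\nu_{ij}$ and apply Lemma~\ref{lem:witness}. We get $\sum\nu_{ij}[\Ent(Z_{ij}(t)\mid Y^j(t))-\Ent(Z_{ij}(t)\mid Y(t))]\le3\eta$. This is the claim, because $Y^j(t)$ is part of $Y(t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
If a set $\T$ of cells is closed under taking ancestors, then
\begin{equation}\label{eq:product}
\Pb(Y'_\T=\mathbf{y})=\prod_{K\in\T}\Pb\big(Y_K=\mathbf{y}_K\mid Y_{K'}=\mathbf{y}_{K'}\text{ for all ancestors }K'\text{ of }K\big).
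\end{equation}
This is positive whenever $\Pb(Y_\T=\mathbf{y})>0$. A \emph{path} is a cell together with its ancestors, or the empty set. On a path, $Y'$ and $Y$ have the same law. Moreover, if two ancestor-closed sets intersect exactly in a path, then their $Y'$-labels are independent given the labels on that path.

For a good item $e$, let $\T(e)$ consist of the cells that contain a play of $e$ and the cells of coarse levels that contain $W_e$. This set is ancestor-closed. It is a path for jumps, which have no plays at this stage. It is also a path for chains of frequent arms, for which level $0$ is coarse since $g\ge L$. For a chain, every cell of $\T(e)$ contains a play, so $|\T(e)|\le L(b+1)$. Define
\[
z_e=\frac{\Pb(e\in X,\ Y_{\T(e)}=\mathbf{y})}{\Pb(Y'_{\T(e)}=\mathbf{y})},\qquad\text{evaluated at }\mathbf{y}=Y'_{\T(e)}.
\]
For every function $\varphi$ we then have
\begin{equation}\label{eq:change}
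\E\big[z_e\,\varphi(Y'_{\T(e)})\big]=\E\big[\mathbf{1}\{e\in X\}\,\varphi(Y_{\T(e)})\big].
\end{equation}
In particular $\E z_e=\pi_e$, and for every path $\mathcal{R}\subseteq\T(e)$,
\begin{equation}\label{eq:path}
\E[z_e\mid Y'_{\mathcal{R}}=\mathbf{y}]=\Pb(e\in X\mid Y_{\mathcal{R}}=\mathbf{y}).
\end{equation}
If a chain has $z_e>0$, then its slots in each level-$0$ cell that it meets form exactly one seat of $Y'$. Such a chain is private if its arm is frequent, and shared if its arm is ordinary.

We now delete items in four steps, and then build a feasible solution from the remaining values $z_e$. The \emph{loss} of a step is the expected sum of $w(e)z_e$ over the items it deletes.

\emph{Step 1: rare labels.}
Call the label of a cell \emph{rare} if its factor in \eqref{eq:product} is less than $\zeta$. For a chain $e$ of an ordinary arm, set $z_e$ to zero if some cell of $\T(e)$ has a rare label. Under $Y$, each cell has a rare label with probability at most $A\zeta$. So the expected number of chains of $X$ with a play in a cell with a rare label is at most $kH(b+1)A\zeta$. By \eqref{eq:change} and (P5), the loss is at most $\eps\rho H$.

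For chains of ordinary arms we now have $z_e\le C\pi_e$. Each $z_e$ is still a function of $Y'_{\T(e)}$. Equations \eqref{eq:change} (for $\varphi\ge0$) and \eqref{eq:path} remain valid as upper bounds. Steps 2--4 all refer to these values of $z_e$.

\emph{Step 2: overloaded seats.}
Fix a cell $K$ of level $0$, its path $\mathcal{R}$, and a nonempty set $Q$ of its slots. Let $z(Q)$ be the sum of $z_e$ over the good chains of ordinary arms with $P_e\cap(K\times[k])=Q$. By (P1), at most one of these chains lies in $X$. Hence their probabilities $\pi_e$ sum to at most $1$, and $\E[z(Q)\mid Y'_{\mathcal{R}}]\le1$ by \eqref{eq:path}.

Two terms $z_e,z_{e'}$ are conditionally independent unless $e'$ has a play in a cell of $\T(e)\setminus\mathcal{R}$. This also covers $e'=e$, since $z_e$ is conditionally constant when $\T(e)=\mathcal{R}$. Applying (G2), with $t$ a round of $Q$, gives
\[
\mathrm{Var}\big(z(Q)\mid Y'_{\mathcal{R}}\big)\le C^2L(b+1)c/g'.
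\]
By Chebyshev's inequality and the choice of $g'$, $\Pb(z(Q)>1+\eps)\le\eps/(CL)$. Whenever $z(Q)>1+\eps$, delete all the chains counted in $z(Q)$. A chain is counted in at most $L$ such sums and has $z_e\le C\pi_e$. So the loss is at most $\eps\sum_{e\text{ good}}\pi_ew(e)$.

\emph{Step 3: overloaded frames.}
For a good main item $e$ of class $j$, put $q_e=\Pb(e\in X\mid Y^j(t))$, where $t\in W_e$. By (G1), this does not depend on the choice of $t$. We regard $q_e$ as a function of the labels, and evaluate it at $Y'$ unless stated otherwise. For jumps and for chains of frequent arms, $z_e=q_e$.

Fix an ordinary arm $i$ and a window $W$ of length $F_i$ that has a good chain. Let $z(i,W)$ and $q(i,W)$ be the sums of $z_e$ and $q_e$ over the good chains with this arm and window. Let $\mathcal{R}$ be the path of coarse cells containing $W$. By \eqref{eq:path}, $\E[z(i,W)\mid Y'_{\mathcal{R}}]\le q(i,W)$.

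By stationarity and (P2), these chains satisfy $\sum\pi_e\le1/F_i$. Each cell of $\T(e)\setminus\mathcal{R}$ is at a fine level, so it has at most $cF_i/g'$ rounds. By (P3), those of our chains that have a play in it satisfy $\sum\pi_{e'}\le2Lc/(g'F_i)$. As in Step 2,
\[
\mathrm{Var}\big(z(i,W)\mid Y'_{\mathcal{R}}\big)\le\frac{2C^2L^2(b+1)c}{g'F_i^2}.
\]
Hence $z(i,W)>q(i,W)+\eps/F_i$ with probability at most $\eps/C$. In that case, delete all the chains counted in $z(i,W)$. The loss is again at most $\eps\sum_{e\text{ good}}\pi_ew(e)$.

\emph{Step 4: overloaded arms.}
The \emph{rank} of a class, and of its items, is its lowest coarse level, or $M+1$ if it has none. Call a good main item $e$ \emph{crowded} if there is $t\in W_e$ with $\sum q_{e'}>1+\eps$. Here the sum runs over the good main items $e'$ of the same arm that have $t\in W_{e'}$ and rank at least that of $e$. Whether $e$ is crowded depends only on its arm, its window, and the labels of the coarse cells containing its window. Delete all crowded items. By \eqref{eq:change}, (P5) and (P2), the loss is at most
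\begin{equation}\label{eq:crowdloss}
\sum_{t_0\in[0,H)}\sum_i\alpha_i\,\Pb\big(t_0\in W_e\text{ for some }e\in X\text{ of arm }i\text{ that is crowded under }Y\big).
\end{equation}
For the rest of this step, we evaluate everything at $Y$.

Let $e$ be crowded, with arm $i$, class $j$ and rank $m$. Let $t\in W_e$ be a round that shows this, and let $t_0\in W_e$ be arbitrary. By (G1), $t$ and $t_0$ lie in the same cells at all levels from $m$ upwards. Every term of rank exactly $m$ equals $\Pb(e'\in X\mid Y^j(t_0))$, and by (P2) these terms sum to at most $1$. So there is a term of higher rank, and $m\le M$.

Let $J$ be the set of classes $j'$ of main items of arm $i$ for which level $m$ is fine. It depends only on $i$ and $j$. By (G1), the terms of rank above $m$ are exactly those with class in $J$, and they sum to at most
\[
\sum_{j'\in J}\Pb\big(Z_{ij'}(t)=1\mid Y^{j'}(t_0)\big).
\]
By (P2), the terms of rank $m$ sum to at most
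\[
1-\sum_{j'\in J}\Pb\big(Z_{ij'}(t)=1\mid Y^j(t_0)\big).
\]
To remove the dependence on $t$, let $\mathcal{E}_{j'}$ be the event that $Z_{ij'}$ is not constant on $[t_0-2^{j+1},t_0+2^{j+1}]$. This interval contains $t$. Since $e$ is crowded, the quantity
\begin{align*}
\Psi_{ij}(t_0)=\sum_{j'\in J}\Big(&\big|\Pb(Z_{ij'}(t_0)=1\mid Y^{j'}(t_0))-\Pb(Z_{ij'}(t_0)=1\mid Y^j(t_0))\big|\\
&+\Pb(\mathcal{E}_{j'}\mid Y^{j'}(t_0))+\Pb(\mathcal{E}_{j'}\mid Y^j(t_0))\Big)
\end{align*}
exceeds $\eps$. This quantity depends on $e$ only through $i$ and $j$.

For $j'\in J$ we have $2^{j-j'}\le g/g'$, so \eqref{eq:slow} gives $\Pb(\mathcal{E}_{j'})\le8g/g'\le8\sqrt\eta$. Also, $Y^{j'}(t_0)$ is part of $Y^j(t_0)$, which is part of $Y(t_0)$. By Pinsker's and Jensen's inequalities, the absolute difference above has expectation at most $\sqrt{I_{ij'}}$, where $I_{ij'}=I(Z_{ij'}(t_0);Y(t_0)\mid Y^{j'}(t_0))$.

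Apply Markov's inequality to $\Psi_{ij}(t_0)$, and sum over the at most $L$ classes $j$ of each arm. The term of $t_0$ in \eqref{eq:crowdloss} is then at most
\[
\frac L\eps\sum_{i,j'}\alpha_i\big(\sqrt{I_{ij'}}+16\sqrt\eta\big)\le\frac{2L^4\rho}{\eps}\big(\sqrt{3\eta}+16\sqrt\eta\big)\le36\eps\rho.
\]
The first inequality uses $\alpha_i=2L^3\rho\,\nu_{ij'}$, Cauchy--Schwarz and Lemma~\ref{lem:info}. So this step loses at most $36\eps\rho H$.

\emph{Step 5: the solution.}
Put $x_e=z_e$ for the surviving good items, and $x_e=0$ for all others. For an ordinary arm $i$ and a window $W\subseteq[0,H)$ of length $F_i$ or $f_i$, put $y_{i,W}=x(E(i,W))+\eps/|W|$. Put $y_{i,W}=0$ otherwise.

Constraint \eqref{c3} is immediate, and Step 2 gives \eqref{c1} with right side $1+\eps$. Two seats of a chain with $x_e>0$ lie in different cells, so (G2) bounds the left side of \eqref{c2} by $Cc/g'\le\delta$. By (P3) and $F_i>D$, the left side of \eqref{c4} is at most $2CL/(F_i|W|)\le\delta\eps/|W|\le\delta y_{i,W}$ whenever it is nonzero.

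For \eqref{c5}, fix $i$ and $t$. Consider the good main items of arm $i$ that cover $t$ and are not crowded. Applying the definition to one of lowest rank shows that their values $q_e$ sum to at most $1+\eps$. At most $F_i$ windows of length $F_i$ contain $t$, so by Step 3 the surviving main items contribute at most $1+2\eps$. The terms $\eps/|W|$ contribute at most $2\eps$. By (P3), the burst chains with a given window contribute at most $2CL/F_i$. At most $f_i\le2F_i/D$ such windows contain $t$, so burst chains contribute at most $4CL/D\le\eps$.

Dividing $x$ and $y$ by $1+5\eps$ therefore gives a feasible solution. Adding up the four losses proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
Let $K$ and $\tilde K$ be cells of the same type. Translate $\tilde K$, together with its ancestors, so that it coincides with $K$. By stationarity, this does not change the joint law of the labels that $X$ induces on them. At each higher level $m'$, the two ancestors are now translates of each other by less than $\theta s_{m'}\le\theta2^{j_{m'}}$ rounds. By \eqref{eq:slow}, each of their at most $c$ bits differs with probability at most $2\theta$. So the laws of $Y$ on the two paths are within total variation distance $2cb\theta$.

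For each type that occurs, choose one cell $\tilde K$. Define the rule by the conditional law of $Y_{\tilde K}$ given the labels of its ancestors, chosen arbitrarily where it is undefined, and rounded to multiples of $\theta$. The rounding costs at most $A\theta$ in total variation. If two joint laws are within distance $d$, then their conditional laws are within distance $2d$ on average under either marginal. Hence, for every cell $K$, the rule and the conditional law of $Y'_K$ are within distance $(4cb+A)\theta$, on average over the $Y'$-labels of the ancestors.

Let $Y''$ be the labels produced by the rule. Couple $Y''$ with $Y'$ from the top down, using an optimal coupling at each cell whose ancestors agree. A cell of level $0$ then gets different labels with probability at most $(b+1)(4cb+A)\theta=\eps/(kL^2)$.

Take the solution of Lemma~\ref{lem:resample}, and remove every chain with a play in such a cell. What remains is feasible for the seating of $Y''$. By \eqref{c1} and \eqref{c5}, the chains using any one slot satisfy $\sum x_e\le1$. By (P5), the expected loss is at most $kH\cdot L^2\rho\cdot\eps/(kL^2)=\eps\rho H$.
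\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $k\le\eps^{-2}$. The parameters $L,\kappa,M,c,1/\theta$ of Section~\ref{sec:analysis} are bounded by a computable function of $\eps$, which we take as $\Lambda$. The threshold $\lambda$ matters only through the set of large states, so it can be replaced by $0$ or by a table entry. Thus step 1 of the algorithm tries the choice used in the analysis. Whatever hierarchy is sampled for it, step 2 tries the rule of Lemma~\ref{lem:rule}.

By Lemmas~\ref{lem:good} and~\ref{lem:rule}, and since $v\ge w$, the corresponding program \eqref{lp} has expected value at least $(1-O(\eps))\rho H$. By Lemma~\ref{lem:round}, the schedule kept in step 3 has expected average payoff at least $(1-O(\eps))\rho$. For $k>\eps^{-2}$, the same holds by Lemma~\ref{lem:largek}. After rescaling $\eps$, Lemma~\ref{lem:basic}(c) bounds the expected payoff from below by
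\[
(1-\eps)\rho T-n\ge(1-\eps)\opt(T)-3n.
\]

For fixed $\eps$, the period $H$ is linear in $n+\tau^{\max}$. There are at most $(n+1)^L$ sets $\mathcal{A}_0$, and polynomially many choices of $\lambda$, scales and stencils. Each hierarchy has a bounded number of rules, and each LP has polynomial size. The average payoff of an $H$-periodic schedule can be computed exactly in polynomial time. Hence the running time is polynomial.
\end{proof}

\section{Payoffs without Satiation: Omitted Proof}

\begin{proof}[Proof of Corollary~\ref{cor:arbitrary}]
Write $p_i=p_i^++p_i^-$, where $p_i^+$ vanishes on negative states and $p_i^-$ vanishes on positive states. The corresponding optima satisfy $\opt(T)\le\opt^+(T)+\opt^-(T)$. The payoffs $p^+$ satisfy satiation, so Theorem~\ref{thm:main} gives a policy that collects at least $(1-\eps)\opt^+(T)-3n$.

Under $p^-$, a run of $r$ consecutive plays of arm $i$ earns $R_i(r)=\sum_{u=1}^{r-1}p_i(-u)$. Let $\chi_i=\sup_{r\ge1}R_i(r)/(r+1)$. Since $R_i(1)=0$, we have $R_i(r)\le\frac32\chi_ir$ for all $r$. Each arm is played at most $T$ times, and there are at most $kT$ plays in total. Hence $\opt^-(T)\le\frac32\chi T$, where $\chi$ is the sum of the $k$ largest values $\chi_i$.

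The function $R_i$ is affine for $r\ge|\tau^{\min}|$. So $\chi_i$ is either attained at some $r\le|\tau^{\min}|$ or equal to the limit $p_i(\tau^{\min})$. In the first case, let the arm repeat $r$ plays followed by one rest. In the second, let it be played forever. Doing this for the $k$ best arms collects at least $\chi T-O(k|\tau^{\min}|)\ge\frac23\opt^-(T)-O(k|\tau^{\min}|)$.

Run the first policy with probability $2/5$ and the second with probability $3/5$. Payoffs are nonnegative, so the expected total is at least $\frac25(1-\eps)\big(\opt^+(T)+\opt^-(T)\big)-O(n+k|\tau^{\min}|)$.
\end{proof}

\end{document}
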